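# A short proof of tightness of dimension-independent bounds on convex variable-basis approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Kůrková and Sanguineti on approximation by convex combinations of $n$ basis functions or their negatives in a Hilbert space. If the basis has polynomial covering numbers, and a ball in its variation norm contains, for each $k$, at least $k^d$ orthogonal elements of norm at least $1/k$, then the worst-case error on the unit ball in variation is not $O(n^{-\alpha})$ for any $\alpha>\frac12+\frac1d$. The two entropy estimates compared in earlier proofs are replaced by the determinant of one diagonal map.

## 1 Introduction

The number $n$ of hidden units needed for a given accuracy is a basic measure of the cost of a neural network. Maurey (see Pisier [10]), Jones [4] and Barron [3] showed that every element of the closed convex hull of a bounded subset of a Hilbert space lies within $O(n^{-1/2})$ of a convex combination of $n$ elements of that subset. The exponent does not involve the number $d$ of variables.

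Barron [2] and Makovoz [7] proved that for certain sigmoidal perceptrons with bounded sums of absolute output weights, the exponent cannot exceed $\frac12+\frac1d$. Kůrková and Sanguineti [5, Theorem 5.1] extended this to every basis that has polynomial covering numbers and whose variation ball contains a slowly decaying orthogonal set (see also [6]). Their proof has two halves. One finds an exponentially large separated subset of the ball, using quasiorthogonal sign vectors and bounds on binomial sums. The other builds a small net for the $n$-term combinations by discretizing both the basis and the coefficients.

The simplest earlier argument known to us is that of Siegel and Xu. They obtain the separated set by a volume comparison in the $l_1$-ball [11, Lemma 1], and combine it with an entropy bound for $n$-term combinations [12, Theorem 10]. Both halves remain, as they do in the recent treatment of Mao and Xu [8].

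In this paper, we prove the theorem of [5] without constructing a separated set and without discretizing coefficients. Good approximation would force a Euclidean ball to be covered by a few thin neighborhoods of subspaces. Each neighborhood has small volume, because a linear map with a large determinant sends it back into the ball.

Some of the ingredients are old. Replacing the basis by a net is common to the proofs above. Inscribing a Euclidean ball by the Cauchy–Schwarz inequality is the usual way of estimating Bernstein widths (see [12] and [14, footnote 3]). Temlyakov [13] used finite families of subspaces to bound $n$-term approximation from below. The closest idea is that of Akçakaya and Tarokh [1], who treat finite frames by summing the areas of neighborhoods of subspaces on a sphere, which they estimate through beta integrals (see also Mulayoff and Michaeli [9]). Our contribution is to apply this viewpoint to the theorem of [5], with a determinant in place of the integrals.

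The complete proof consists of Lemma 3.1 and the choice of parameters in Theorem 4.1. It uses no result from the cited papers.

## 2 Approximation by variable-basis functions

Let $(X,\|\cdot\|)$ be a real Hilbert space and $G\subseteq X$. We write $\operatorname{conv}_nG$ and $\operatorname{span}_nG$ for the sets of convex and of linear combinations of at most $n$ elements of $G$. For $f\in X$ and $M\subseteq X$, put $\|f-M\|=\inf_{g\in M}\|f-g\|$.

The *$G$-variation* $\|\cdot\|_G$ is the Minkowski functional of $\operatorname{cl}\operatorname{conv}(G\cup-G)$. Its ball of radius $r$ is the convex symmetric set
$$B_r(\|\cdot\|_G)=r\operatorname{cl}\operatorname{conv}(G\cup-G).$$
The quantity to be estimated is the *deviation*
$$\delta_n(G)=\sup_{f\in B_1(\|\cdot\|_G)}\|f-\operatorname{conv}_n(G\cup-G)\|.$$

An *$\varepsilon$-net* for $G$ is a set $F\subseteq X$ such that each element of $G$ is at distance at most $\varepsilon$ from some element of $F$. The *covering number* $\operatorname{cov}_\varepsilon G$ is the least cardinality of a finite $\varepsilon$-net, or $+\infty$ if there is none.

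As in [5], a set $A$ is *not quickly vanishing with respect to $d$* if $A=\bigcup_{k\ge1}A_k$, where $A_k$ has at least $k^d$ elements, all of norm at least $1/k$. Logarithms are to base 2.

## 3 Covering by neighborhoods of subspaces

The following lemma links the deviation directly to one covering number of the basis.

**Lemma 3.1** *Let $G$ be a subset of a real Hilbert space such that $B_1(\|\cdot\|_G)$ contains $m\ge1$ orthogonal elements of norm at least $a>0$, and let $\varepsilon=a/(16\sqrt m)$. If $\delta_n(G)<\varepsilon$, then*
$$4^m\le(8\operatorname{cov}_\varepsilon G)^n.$$

**Proof.** Let $h_1,\dots,h_m$ be the orthogonal elements, $E$ their span, and $D=\{f\in E:\|f\|\le16\varepsilon\}$. For $f=\sum_i c_ih_i\in D$,
$$\sum_i|c_i|\le\sqrt m\,\Big(\sum_ic_i^2\Big)^{1/2}\le\frac{\sqrt m\,\|f\|}{a}\le1,$$
so $D\subseteq B_1(\|\cdot\|_G)$.

We may assume that $N=\operatorname{cov}_\varepsilon G$ is finite. Let $F$ be an $\varepsilon$-net for $G$ with $N$ elements. Each $f\in D$ is within $\varepsilon$ of some $\sum_{j=1}^nw_jg_j$ with $g_j\in G$ and $\sum_j|w_j|\le1$. Hence it is within $2\varepsilon$ of the span of an $n$-tuple from $F$. The orthogonal projection $P$ onto $E$ fixes $f$ and does not increase distances. So $D$ is covered by the at most $N^n$ closed sets
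$$D_V=\{f\in D:\|f-V\|\le2\varepsilon\},$$
where $V$ is the span of an $n$-tuple from $P(F)$.

Fix $V$. Let $L:E\to E$ be the linear map that multiplies by $\frac12$ on $V$ and by $4$ on the orthogonal complement of $V$ in $E$. For $f\in D_V$,
$$\|Lf\|\le\tfrac12\cdot16\varepsilon+4\cdot2\varepsilon=16\varepsilon,$$
so $L(D_V)\subseteq D$. Since $\det L=4^m/8^{\dim V}\ge4^m/8^n$, the set $D_V$ occupies at most the fraction $8^n/4^m$ of the $m$-dimensional volume of $D$. These sets cover $D$, so $N^n8^n/4^m\ge1$. □

## 4 Tightness of the bound $O(n^{-1/2})$

We now apply the lemma with $m$ of the order of $n\log n$.

**Theorem 4.1** *Let $X$ be a real Hilbert space, $d$ a positive integer, and $G$ a subset of $X$ with the following properties:*

*(i) there are constants $b,p$ such that $\operatorname{cov}_\varepsilon G\le b\,\varepsilon^{-p}$ for all $\varepsilon\in(0,1]$;*

*(ii) for some $r>0$, the ball $B_r(\|\cdot\|_G)$ contains an orthogonal set that is not quickly vanishing with respect to $d$.*

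*Then there is $c>0$ such that, for all sufficiently large $n$,*
$$\delta_n(G)\ge c\,(n\log n)^{-\frac12-\frac1d}.$$
*In particular, $\delta_n(G)=O(n^{-\alpha})$ implies $\alpha\le\frac12+\frac1d$.*

**Proof.** We may assume $r\ge1$. By (ii), for every $k$ Lemma 3.1 applies with
$$m=k^d,\qquad a=\frac1{rk},\qquad \varepsilon=\varepsilon_k=\frac1{16\,r\,k^{1+d/2}}.$$
By (i), there is $C\ge1$ such that $8\operatorname{cov}_{\varepsilon_k}G\le k^C$ for all $k\ge2$. Take $k=\lceil(Cn\log n)^{1/d}\rceil$. For large $n$ we have $2\le k<n^2$, and so
$$(8\operatorname{cov}_{\varepsilon_k}G)^n\le k^{Cn}<n^{2Cn}=4^{Cn\log n}\le4^{m}.$$
The lemma therefore gives $\delta_n(G)\ge\varepsilon_k$. Since $k\le2(Cn\log n)^{1/d}$, this is the required bound. □

Theorem 5.1 of [5] is the last assertion, in the case where $X$ consists of functions of $d$ variables and $p=p(d)$ is a polynomial.

As an application, we recover Makovoz's bound [7] for perceptrons. Let $\vartheta$ be the indicator function of $[0,\infty)$, and let $P_d(\sigma)\subseteq\mathcal L_2([0,1]^d)$ consist of the functions $x\mapsto\sigma(v\cdot x+t)$ with $v\in\mathbb R^d$ and $t\in\mathbb R$. The verification of (i) and (ii) follows the lines of [7] and [5].

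**Corollary 4.2** *Let $\sigma:\mathbb R\to[0,1]$ be Lipschitz, and suppose that $|\sigma(s)-\vartheta(s)|\le K|s|^{-\gamma}$ for some $K,\gamma>0$ and all $s\ne0$. Then $\delta_n(P_d(\sigma))=O(n^{-\alpha})$ implies $\alpha\le\frac12+\frac1d$.*

**Proof.** For (i), let $R\ge1$ and $\beta=\min(\gamma,\frac12)$. If $\|v\|_\infty\ge R^2$, the part of the cube where $|v\cdot x+t|<R$ has volume at most $2/R$. Hence $\sigma(v\cdot x+t)$ is within $O(R^{-\beta})$ of $\vartheta(v\cdot x+t)$ in $\mathcal L_2$. The latter function is unchanged by positive scaling of $(v,t)$, so with an error $O(R^{-\beta})$ we may assume $\|v\|_\infty\le R^2$.

Truncating $t$ to $|t|\le dR^2+R$ then costs $O(R^{-\gamma})$, and rounding all parameters to multiples of $1/R$ costs $O(1/R)$. We obtain an $O(R^{-\beta})$-net with $O(R^{3(d+1)})$ elements, which gives (i).

For (ii), let $h_v(x)=\sqrt2\cos(2\pi v\cdot x)/\|v\|_\infty$, where $v$ has positive integer coordinates. These functions are orthogonal, and the $k^d$ of them with $\|v\|_\infty\le k$ have norm at least $1/k$. On the cube,
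$$\cos(2\pi v\cdot x)=1-2\pi\int_0^{\|v\|_1}\sin(2\pi s)\,\vartheta(v\cdot x-s)\,ds.$$
The constant $1$ and the functions $\vartheta(v\cdot x-s)$ lie in the $\mathcal L_2$-closure of $P_d(\sigma)$. Thus
$$\|h_v\|_{P_d(\sigma)}\le\frac{\sqrt2\,(1+2\pi\|v\|_1)}{\|v\|_\infty}\le12d.\qquad□$$

Corollary 5.2 of [5] is printed with $\operatorname{span}_n$ and without a decay condition on $\sigma$, and we do not claim that version. For perceptrons, Siegel and Xu [11, 12] obtained the sharper exponent $\frac12+\frac1{2d}$ by constructing better families of nearly orthogonal functions.

## 5 Discussion

We have derived the tightness theorem of [5] from the Cauchy–Schwarz inequality and the change of volume under a linear map. The only covering numbers that occur are those in its hypothesis.

The bound on the coefficients of the approximants was used once, to pass from $G$ to its net. If $\sum_j|w_j|\le W$ is allowed, with $W\ge1$, the same proof gives Lemma 3.1 with $\operatorname{cov}_{\varepsilon/W}G$ in place of $\operatorname{cov}_\varepsilon G$.

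Kůrková and Sanguineti ask in [5, Section 6] whether their theorem extends to unrestricted linear combinations. Under (i) and (ii) alone, it does not. In $\mathcal L_2([0,1]^d)$, take an orthonormal sequence $(e_j)$ and a sequence $(u_j)$ dense in the unit sphere, and put
$$G=\{j^{-1/d}e_j:j\ge1\}\cup\{j^{-1/d}u_j:j\ge1\}.$$
At most $2\varepsilon^{-d}$ elements of $G$ have norm greater than $\varepsilon$, so $\operatorname{cov}_\varepsilon G\le3\varepsilon^{-d}$ for $\varepsilon\le1$. Condition (ii) holds with $r=1$ and $A_k=\{j^{-1/d}e_j:j\le k^d\}$. Yet $\operatorname{span}_1G$ is dense, so the deviation from $\operatorname{span}_nG$ is zero for every $n$. This example does not address the corresponding question for perceptrons.
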